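# Minimizing the maximum cost on the best triangulation: the orders 1/2, 3/4 and 1

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the finite element scheme of Di Marco and González for minimax optimal control, with bounded Lipschitz dynamics and finitely many controls. We determine the best order of convergence attainable by adapting a quasi-uniform triangulation to the dynamics, when the time step is proportional to the mesh size. The error is taken in the worst case over costs that are Lipschitz in the state and may depend on the control and on the time level.

Only three orders occur. The order is 1/2 unless the velocities generate a uniformly discrete group. If they do, it is 1 when their flows commute and exactly 3/4 when they do not. For non-commuting flows, no choice of time step improves on 3/4. An example shows that 3/4 is also sharp for time-independent costs. If the triangulation may change with time, order 3/4 is attained for every control-affine system with uniformly independent input fields and finitely many rational control values.

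**Keywords:** *minimax problems, Bellman equation, adapted triangulations, numerical diffusion, optimal order of convergence.*

## 1 Introduction and statement of the problem

### 1.1 The problem

Let a system in $\mathbb R^r$ be governed by

$$y'(s)=g(y(s),\alpha(s)),\qquad t\le s\le T,\qquad y(t)=x,$$

where $\alpha$ is measurable with values in a set $A$. The minimax problem of Barron and Ishii [4] has the value function

$$u(t,x)=\inf_{\alpha}\ \operatorname*{ess\,sup}_{s\in[t,T]} f(s,y(s),\alpha(s)).$$

Di Marco and González [9] approximate $u$ using Euler steps of length $h$ and linear finite elements of size $k$. For $h$ proportional to $k$ they obtain the error $O(\sqrt k)$, and they give a mesh on which it is attained. They conclude by suggesting that a careful choice of triangulation can help only for very special trajectories. We determine for which dynamics it helps, and by how much.

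### 1.2 Technical assumptions and the scheme

Throughout, $A$ is finite and the state space is $\mathbb R^r$, as in the fully discrete analysis of [9]. The function $g$ is not identically zero, is bounded by $M_g$, and is $L_g$-Lipschitz in $x$.

Let $h=T/\mu$ with $\mu\ge2$ an integer. The class $\mathcal F_h$ consists of the costs

$$f(s,x,a)=f_n(x,a)\quad\text{for } nh\le s<(n+1)h,$$

where $0\le f_n\le 1$ and $f_n$ is 1-Lipschitz in $x$. We set $f_\mu=f_{\mu-1}$. Up to normalization, $\mathcal F_h$ contains the stationary costs of [9].

A conforming triangulation $S$ of $\mathbb R^r$ is **$\chi$-regular of size $k$** if each simplex has diameter at most $k$ and contains a ball of radius $\chi k$. Let $V$ be its set of nodes and $\gamma_v$ the hat function of $v\in V$. Each $\gamma_v$ is $(2\chi k)^{-1}$-Lipschitz, so distinct nodes are at least $2\chi k$ apart.

For $x\in V$, the scheme is

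$$u_k^h(n,x)=\min_{a\in A}\max\Big\{f_n(x,a),\ \sum_{v\in V}\gamma_v\big(x+hg(x,a)\big)\,u_k^h(n+1,v)\Big\},\tag{1}$$

with $u_k^h(\mu,x)=\min_a f_\mu(x,a)$. Its error is

$$\mathcal E(S,h)=\sup\big\{|u(nh,x)-u_k^h(n,x)|:\ f\in\mathcal F_h,\ 0\le n<\mu,\ x\in V\big\}.$$

Thus the triangulation may depend on the dynamics, but it must serve for all costs.

**Note 1.1** The letters $C,c$ denote positive constants independent of $h$, $k$, $f$ and the particular triangulation.

### 1.3 Principal results

**Definition 1.1** The dynamics $g$ is *discrete* if there is $\lambda>0$ such that every vector

$$\sum_{a\in A}n_a\,g(x,a),\qquad n_a\in\mathbb Z,\quad x\in\mathbb R^r,\tag{2}$$

is either zero or of length at least $\lambda$. It is *commuting* if the flows of the fields $g(\cdot,a)$ commute pairwise. We put

$$\omega(g)=\begin{cases}1/2&\text{if $g$ is not discrete,}\\ 3/4&\text{if $g$ is discrete and not commuting,}\\ 1&\text{if $g$ is discrete and commuting.}\end{cases}$$

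**Theorem 1.1** *Under the assumptions of §1.2, the following hold.*

*(a) There are $\chi,C_0,C>0$ such that, for all small $h$ and $k=h/C_0$, some $\chi$-regular triangulation of size $k$ satisfies $\mathcal E(S,h)\le Ck^{\omega(g)}$.*

*(b) Given $\chi,c_1,c_2>0$, there is $c>0$ such that, for all small $k$ and $c_1k\le h\le c_2k$, every $\chi$-regular triangulation of size $k$ satisfies $\mathcal E(S,h)\ge ck^{\omega(g)}$.*

*(c) If $g$ is not commuting, then for each $\chi$ there is $c>0$ such that, for all small $k$, every such triangulation satisfies $\mathcal E(S,h)\ge ck^{3/4}$, whatever the time step.*

Every system whose velocities are uniformly linearly independent is discrete, and so is the Dubins car. The improvement over $\sqrt k$ is therefore not confined to exceptional systems, and it needs no regularity of $u$ beyond Lipschitz continuity in the state.

- In §2 we bound the error due to the time step.
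- In §3 we construct the triangulations and prove (a).
- In §4 we treat triangulations that change with time.
- In §5 we prove (b) and (c), and give a lower bound with stationary costs.
- In §6 we classify some examples.

### 1.4 Earlier work

Order 1/2 is the classical estimate for monotone schemes [7]. González and Tidball [12] reach 2/3 for accumulated costs, using long time steps and semiconcavity, a property that fails for the minimax value [9]. The linear bounds in [1] concern discounted accumulated costs and involve the oscillation of the control. The interpretation of interpolation as a Markov chain is standard [13], and Delarue and Lagoutière [8] use its fluctuations to explain the order 1/2 for linear transport.

Interpolation is unnecessary on a grid that is exactly invariant under the dynamics, as assumed in [3]. Such lattices exist for double integrators [10] and chained systems [5], but their spacing in the bracket directions is $h^2$ or less. The trees of [14] also avoid interpolation, but without pruning they can grow exponentially. We know of no earlier result giving the order 3/4 for this scheme, or its best order over all quasi-uniform triangulations.

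Our construction uses two ideas from other fields. One is to cover an action of $\mathbb Z^q$ by boxes whose parallel faces stay apart, as in the marker constructions of Gao and Jackson [11]. The other is to remove flat simplices by means of weights [6].

## 2 The discrete time scheme

For actions $a_n,\dots,a_\mu$, let $Y_n=x$ and $Y_{j+1}=Y_j+hg(Y_j,a_j)$. Define

$$u^h(n,x)=\min_{a_n,\dots,a_\mu}\ \max_{n\le j\le\mu}f_j(Y_j,a_j).$$

First-order approximation of nonconvex trajectories is treated in [15]. Because our cost depends on the control, we need a rounding that uses, in each step, only controls present in that step. We use the following theorem of Bárány and Grinberg [2]:

*If $D_1,D_2,\dots$ are subsets of the unit ball of an $r$-dimensional normed space and $0\in\operatorname{conv}D_j$ for all $j$, there are $d_j\in D_j$ whose partial sums all have norm at most $2r$.*

**Lemma 2.1** *For $f\in\mathcal F_h$ and $n<\mu$, we have $|u(nh,x)-u^h(n,x)|\le Ch$.*

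**Proof:** The usual error bound for Euler's method gives $u\le u^h+Ch$.

Conversely, take a control $\alpha$ with trajectory $y$ and cost $J$. Let $A_j$ be the set of values that $\alpha$ takes on subsets of positive measure of the $j$-th step. The mean $\bar g_j$ of $g(y(jh),\alpha(\cdot))$ over that step belongs to $\operatorname{conv}g(y(jh),A_j)$. Hence there are $a_j\in A_j$ such that the partial sums of $g(y(jh),a_j)-\bar g_j$ are bounded by $4rM_g$.

Since $y((j+1)h)=y(jh)+h\bar g_j+O(h^2)$, Gronwall's inequality gives $|Y_j-y(jh)|\le Ch$. As $a_j\in A_j$, it follows that $f_j(Y_j,a_j)\le J+Ch$. The same holds for $j=\mu$ with $a_\mu=a_{\mu-1}$. □

## 3 Fully discrete solutions on adapted triangulations

### 3.1 Elements of the discrete problem

Consider the chain on $V$ that moves from $x$, under the action $a$, to $v$ with probability $\gamma_v(x+hg(x,a))$. A *policy* selects $a_j$ from the history up to time $j$. We write

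$$X_{j+1}=X_j+hg(X_j,a_j)+\xi_j,\qquad M_j=\sum_{i<j}\xi_i .$$

Then $M$ is a martingale and $|\xi_j|\le k$. Let $Y$ be the Euler path with the same initial point and the same actions. Subtracting the two recursions gives, for $j\le\mu$,

$$\max_{i\le j}|X_i-Y_i|\le e^{L_gT}\max_{i\le j}|M_i|,\qquad |M_j|\le(1+L_gT)\max_{i\le j}|X_i-Y_i|.\tag{3}$$

Backward induction in (1) shows that every policy satisfies

$$u_k^h(0,x)\le \mathbb E\max_{j\le\mu} f_j(X_j,a_j).\tag{4}$$

For a feedback that attains the minimum in (1), that equation is an optimal stopping recursion. For such a feedback,

$$u_k^h(0,x)\ge \mathbb E f_\sigma(X_\sigma,a_\sigma)\quad\text{for every stopping time }\sigma\le\mu.\tag{5}$$

**Definition 3.1** The accumulated variance is

$$W(j)=\sup\ \mathbb E\sum_{i<j}|\xi_i|^2,$$

where the supremum is over all initial nodes and policies.

The function $W$ is nondecreasing and subadditive, and $W(j)\le jk^2$.

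**Lemma 3.1** $\ \mathcal E(S,h)\le C\big(h+\sqrt{W(\mu)}\big)$.

**Proof:** We write the proof for $n=0$. Applying (4) to an optimal sequence for $u^h(0,x)$ gives $u_k^h\le u^h+\mathbb E\max_j|X_j-Y_j|$.

For the reverse inequality use a minimizing feedback. On every realization there is a $j$ with $f_j(Y_j,a_j)\ge u^h(0,x)$. The first such $j$ is a stopping time, so (5) gives $u_k^h\ge u^h-\mathbb E\max_j|X_j-Y_j|$.

Now apply (3), Doob's inequality and Lemma 2.1. □

In particular, every triangulation of size $k$ satisfies

$$\mathcal E(S,h)\le C\big(h+k/\sqrt h\big).\tag{6}$$

### 3.2 Central result

**Theorem 3.1** *Let $g$ be discrete. There are $\chi>0$, depending only on $r$, and $C_0,c_0,C>0$ with the following property. Whenever $C_0k\le h\le c_0\sqrt k$, there is a $\chi$-regular triangulation of size $k$ for which*

$$W(\mu)\le Ck^{3/2},\qquad \mathcal E(S,h)\le C(h+k^{3/4}).$$

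*If $g$ is also commuting, there is one for which $W(\mu)\le Ckh$ and $\mathcal E(S,h)\le Ch$.*

Together with (6), this proves Theorem 1.1(a).

The nodes will be a union of interleaved pieces of approximate orbits, which we call patches. Inside a patch the chain is almost deterministic. The difficulty is that a policy may stay near the edges of patches and collect variance at every step. We prevent this by arranging that at most $r$ patches end near any point.

### 3.3 Definitions and auxiliary properties

The vector fields (2) form a finitely generated, torsion-free abelian group. Let $e_1,\dots,e_q$ be a basis of it. For $m\in\mathbb Z^q$ write $E(x)m=\sum m_ie_i(x)$ and $\|m\|=\max|m_i|$. Then $g(x,a)=E(x)m^a$ for fixed $m^a\in\mathbb Z^q$.

By continuity and connectedness, a nonzero element of the group has length at least $\lambda$ at every point. So the vectors $e_i(x)$ form a basis of a lattice of rank $q\le r$, whose covolume is bounded below by Minkowski's theorem. Since they are also bounded, there is $\lambda'>0$ such that

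$$|E(x)m|\ge\lambda'\|m\|\quad\text{for all }x,m.\tag{7}$$

Let $\Theta_m$ be the flow of the field $E(\cdot)m$ at time $h$. For a small constant $\eta$, the size of a patch will be

$$\ell=\sqrt{\eta k}/h\quad\text{in general},\qquad \ell=\eta k/h^2\quad\text{in the commuting case}.\tag{8}$$

The next two lemmas are proved in the Appendix.

**Lemma 3.2** *Given $\delta\in(0,1)$, the following holds for every sufficiently small $\eta$. Suppose that $k\le\eta$, $h\ge k/\eta$ and $\ell\ge1$. Then $h\ell\le\eta$. Moreover, for indices $m,m',p$ of norm at most $6\ell$, the map $\Theta_m$ is 2-Lipschitz with inverse $\Theta_{-m}$, and for all $z,z',a$,*

$$|\Theta_{m+p}z-\Theta_{m'+p}z'|\le 2|\Theta_mz-\Theta_{m'}z'|+\delta k/24,\tag{9}$$

$$|\Theta_mz-\Theta_{m'}z|>100qk\quad\text{if }m\ne m',\tag{10}$$

$$|\Theta_mz+hg(\Theta_mz,a)-\Theta_{m+m^a}z|\le k/(4\ell).\tag{11}$$

**Lemma 3.3** *Suppose that the points of $V\subset\mathbb R^r$ are at least $\delta'k$ apart, and that every point of $\mathbb R^r$ is within $k/4$ of $V$. Then $V$ is the set of nodes of a $\chi$-regular triangulation of size $k$, where $\chi>0$ depends only on $\delta'$ and $r$.*

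We fix the constants in the following order.

1. Put $\kappa=k/12$ and $D=12^q27^r$, and choose $\delta$ with $D(2\delta)^r<1$.
2. Take $\chi$ from Lemma 3.3 with $\delta'=\delta/48$.
3. Put $D'=12^q(1404q)^r$ and $\theta=\min\{\chi,1/(32qD')\}$.
4. Take $\eta$ from Lemma 3.2 and put $C_0=1/\eta$.
5. Take $c_0\le1$ so small that $h\le c_0\sqrt k$ implies $\theta\ell\ge\nu:=\max_a\|m^a\|$.

Lemma 3.2 then applies whenever $C_0k\le h\le c_0\sqrt k$.

### 3.4 Construction of the triangulation

#### 3.4.1 The centers

By Zorn's lemma there is a maximal set $Z\subset\mathbb R^r$ such that, for all distinct $z,z'\in Z$,

$$|\Theta_mz-z'|\ge\kappa\ \text{ if }\|m\|\le\ell,\qquad |\Theta_mz-z'|\ge\delta\kappa\ \text{ if }\|m\|\le4\ell.\tag{12}$$

This set is $\kappa$-separated, hence countable.

**Lemma 3.4** *Let $x\in\mathbb R^r$.*

*(i) For $1\le R\le156q$, at most $12^q(9R)^r$ pairs $(z,m)$ with $z\in Z$ and $\|m\|\le6\ell$ satisfy $|\Theta_mz-x|\le R\kappa$.*

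*(ii) There are $z\in Z$ and $\|m\|\le\ell$ with $|\Theta_mz-x|\le3\kappa$.*

**Proof:** (i) By (10), each center occurs in at most one pair. Divide $[-6\ell,6\ell]^q$ into $12^q$ cubes of side $\ell$. If two pairs have their indices $m,m'$ in the same cube, then (12) and (9), with $p=-m'$, give

$$\kappa\le|\Theta_{m-m'}z-z'|\le2|\Theta_mz-\Theta_{m'}z'|+\kappa/2 .$$

So the points belonging to one cube are $\kappa/4$-separated. A ball of radius $R\kappa$ contains at most $(8R+1)^r$ such points.

(ii) By (i), at most $D$ of the points $\Theta_mz$ with $\|m\|\le4\ell$ are within $3\kappa$ of $x$. Since $D(2\delta)^r<1$, a comparison of volumes gives a point $y$ within $\kappa$ of $x$ that is at distance at least $2\delta\kappa$ from every $\Theta_mz$ with $z\in Z$ and $\|m\|\le4\ell$.

In particular $y\notin Z$. As $|\Theta_my-z|\ge\frac12|y-\Theta_{-m}z|$, the set $Z\cup\{y\}$ satisfies the second condition in (12). By maximality it violates the first. Hence $|\Theta_mz-y|<2\kappa$ for some $z\in Z$ and $\|m\|\le\ell$. □

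#### 3.4.2 The patches

Enumerate $Z$ and choose radii $\rho_z\in[\ell,2\ell]$ in that order. When choosing $\rho_{z'}$, consider the pairs $(z,m)$ such that $z$ precedes $z'$, $\|m\|\le6\ell$ and $|\Theta_mz-z'|\le13qk$. We require

$$|m_i\pm\rho_z\pm\rho_{z'}|>2\theta\ell\tag{13}$$

for all these pairs, all $i$ and all signs. There are at most $D'$ pairs by Lemma 3.4(i). The excluded values of $\rho_{z'}$ therefore have measure at most $16qD'\theta\ell\le\ell/2$, and the choice is possible.

Define

$$V=\{\Theta_mz:\ z\in Z,\ \|m\|\le\rho_z\}.$$

By (9) and (12), points of different patches are at least $\delta\kappa/4$ apart. By (10), so are points of the same patch. In particular each node has a unique representation $\Theta_mz$ with $\|m\|\le\rho_z$.

By Lemma 3.4(ii), every point of $\mathbb R^r$ is within $k/4$ of $V$. We let $S$ be the triangulation given by Lemma 3.3.

**Definition 3.2** A center $z$ is *near* $x$ if there is $m_z$ with $\|m_z\|\le3\ell$ such that $x_z:=\Theta_{m_z}z$ is within $3qk$ of $x$. By (10), $m_z$ is unique. Such a center is *critical* if $\big|\|m_z\|-\rho_z\big|\le\theta\ell$, and *safe* if $\|m_z\|<\rho_z-\theta\ell$.

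**Lemma 3.5** *At most $q$ of the centers near any point are critical.*

**Proof:** Otherwise there are two critical centers, $z$ preceding $z'$, whose indices attain their norms in the same coordinate $i$. Put $m=m_z-m_{z'}$. By (9), $|\Theta_mz-z'|\le13qk$. But $m_i$ is within $2\theta\ell$ of one of the numbers $\pm\rho_z\pm\rho_{z'}$, contrary to (13). □

### 3.5 Proof of Theorem 3.1

Let $j_0=\lfloor\theta\ell/\nu\rfloor\ge1$. We shall prove that

$$W(j_0)\le Ck^2.\tag{14}$$

Fix an initial node $x$ and a policy. Put $p_j=\sum_{i<j}m^{a_i}$, so that $\|p_j\|\le\theta\ell$ for $j\le j_0$. We say that the chain *follows* $z$ at time $j$ if $z$ is near $x$ and

$$X_j=\Theta_{m_z+p_j}z,\qquad\|m_z+p_j\|\le\rho_z.$$

A center that is followed is either critical or safe. At time 0 the chain follows the center of its own patch, for which $x_z=x$. Let $\sigma$ be the first time at which it follows a safe center, or $j_0$ if this has not happened earlier.

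**Step 1: up to time $\sigma$ the chain always follows some center.** We prove this by induction, together with the claim that the points $x_z$ of consecutive centers are at most $3k$ apart.

Let $j<\sigma$ and let the chain follow $z$ at time $j$. All centers followed so far are critical. There are at most $q$ of them, so $|x_z-x|\le3(q-1)k$.

Write $X_{j+1}=\Theta_{m'}z'$ with $\|m'\|\le\rho_{z'}$. By (11), this node is within $5k/4$ of $\Theta_{m_z+p_{j+1}}z$. Then (9), with $p=-p_{j+1}$, gives

$$|\Theta_{m'-p_{j+1}}z'-x_z|\le3k.$$

Hence $z'$ is near $x$, with $m_{z'}=m'-p_{j+1}$, and the chain follows $z'$ at time $j+1$.

**Step 2: the variance before $\sigma$.** Step 1 and (9) give $|X_j-\Theta_{p_j}x|\le7qk$ for $j\le\sigma$. By (11), the sequence $\Theta_{p_j}x$ satisfies the Euler recursion up to errors whose sum is at most $k$. Subtracting the recursions, we obtain

$$|M_\sigma|\le7qk\,(1+L_gj_0h)+k\le Ck.$$

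Therefore $\mathbb E\sum_{j<\sigma}|\xi_j|^2=\mathbb E|M_\sigma|^2\le Ck^2$.

**Step 3: the variance after $\sigma$.** Suppose that the chain follows a safe center $z$ at a time $j<j_0$. Then $\Theta_{m_z+p_{j+1}}z$ is a node, and it is within $k/(4\ell)$ of $X_j+hg(X_j,a_j)$. By the Lipschitz bound on its hat function, the chain moves to another node with probability at most $1/(8\chi\ell)$. So the conditional mean of $|\xi_j|^2$ is at most $Ck^2/\ell$.

The steps from $\sigma$ up to and including the departure from $z$ thus contribute at most $Ck^2$. A departure by time $j_0$ has probability at most $j_0/(8\chi\ell)\le1/2$. After it, the remaining variance has conditional mean at most $W(j_0)$.

Adding the contributions and taking the supremum, we find

$$W(j_0)\le Ck^2+\tfrac12W(j_0),$$

which proves (14).

By subadditivity, $W(\mu)\le Ck^2(1+\mu/j_0)\le Ck^2/(h\ell)$. By (8) this is $Ck^{3/2}$ in general and $Ckh$ in the commuting case. Lemma 3.1 completes the proof. □

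**Remark 3.1** With $h$ proportional to $k^{3/4}$, an accuracy $\varepsilon$ takes $O(\varepsilon^{-4r/3-1})$ node updates per unit volume, once the mesh is built. The estimate of [9] requires $\varepsilon^{-2r-2}$ updates, and (6) with its best time step requires $\varepsilon^{-3r/2-1}$.

## 4 Generalization to moving triangulations

Now allow a different $\chi$-regular triangulation $S_n$ of size $k$ at each time level. In (1), $x$ is then a node of $S_n$ and the hat functions are those of $S_{n+1}$.

Put $\hat g=(1,g)$, a dynamics on $\mathbb R^{1+r}$. It is commuting exactly when $g$ is. It is discrete exactly when the condition of Definition 1.1 holds for the combinations with $\sum_an_a=0$.

**Theorem 4.1** *Theorems 1.1 and 3.1 hold for moving triangulations, with $\omega(\hat g)$ in place of $\omega(g)$ and with discreteness required of $\hat g$ instead of $g$.*

**Proof:** Apply §3.3 to $\hat g$; now $q\le r+1$. The time components of the fields $e_i$ are integers, so the maps $\Theta_m$ preserve $\mathcal X=h\mathbb Z\times\mathbb R^r$.

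Choose $Z$ maximal among the subsets of $\mathcal X$ satisfying (12). Taking $\eta<1/(100q)$, each ball used in §3.4 meets only the slice containing its center. The volume comparisons therefore take place in $\mathbb R^r$, and Lemmas 3.4 and 3.5 hold for $x\in\mathcal X$. Apply Lemma 3.3 in each slice. The chain $(jh,X_j)$ lives on the resulting nodes, and §§3.1 and 3.5 apply to it unchanged.

The lower bounds follow from §5, as explained in Remark 5.1. □

**Corollary 4.1** *Let $g(x,a)=g_0(x)+\sum_{i=1}^d a_ig_i(x)$, with bounded Lipschitz fields and $A\subset\mathbb Q^d$ finite. Suppose that, for some $\lambda>0$, $|\sum_{i=1}^d b_ig_i(x)|\ge\lambda|b|$ for all $x$ and all $b\in\mathbb R^d$. Then suitable moving triangulations give the error $O(h+k^{3/4})$ for $C_0k\le h\le c_0\sqrt k$.*

**Proof:** When $\sum n_a=0$ the drift cancels in (2), and $\sum n_aa$ belongs to a fixed lattice of $\mathbb R^d$. Hence $\hat g$ is discrete. □

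If $f$ does not depend on the control, the relaxation theorem shows that $u$ is unchanged when $A$ is replaced by its convex hull. The corollary then covers controls ranging over $[-1,1]^d$.

## 5 Optimality of the estimates

In this section $S$ is any $\chi$-regular triangulation of small size $k$.

### 5.1 Auxiliary lower bounds

**Lemma 5.1** $\ \mathcal E(S,h)\ge ch$.

**Proof:** Fix $x^*,a^*$ with $g(x^*,a^*)\ne0$, and a node $x$ within $k$ of $x^*$. Put $f_0(y,a^*)=\min\{1,|y-x|\}$. Put $f_0=1$ for the other actions, and $f_n=0$ for $n\ge1$. Then $u_k^h(0,x)=0$ and $u(0,x)\ge ch$. □

The other bounds rest on a simple observation: two distinct points that are closer than the separation of the mesh cannot both be nodes.

A *word* $w$ is a finite, possibly empty, sequence of actions. Let $\Psi_w$ be the corresponding composition of Euler steps. Given words $w,w'$ of length at most $N$, put

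$$\Delta(y)=|\Psi_wy-\Psi_{w'}y|.$$

For $N\le\mu$, the function $\Delta$ is $CNh$-Lipschitz.

Form a random sequence of $B$ blocks, each equal to $w$ or $w'$ according to an independent fair coin. Let $Y^{(b)}$ be the Euler state at the beginning of block $b$.

**Lemma 5.2** *Given $\beta>0$, there are $B_0,c>0$ with the following property. Suppose that $B_0\le B\le k^{-2}$ and $BN<\mu$. Suppose also that, for some initial node $x$, the expected number of blocks with*

$$2\beta k\le\Delta(Y^{(b)})\le\chi k/2\tag{15}$$

*is at least $\beta B$. Then $\mathcal E(S,h)\ge ck\sqrt B$.*

**Proof:** Necessarily $\beta\le\chi/4$. Put $\varepsilon=c'k\sqrt B$, with $c'\le1$ to be chosen. Run the chain with the random sequence. Let $\sigma$ be the first time at which $|X_j-Y_j|\ge\varepsilon$, with $\sigma=\infty$ if this does not happen by the end of the last block.

Let $v$ be the state of the chain at the beginning of block $b$. Call *unfavorable* the word whose Euler endpoint from $v$ is farther from $V$, choosing $w$ in case of a tie. Let $H_b$ be the event that (15) holds and the coin selects the unfavorable word. The coin is independent of the past, so $\sum_b\mathbb P(H_b)\ge\beta B/2$.

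On $H_b\cap\{\sigma=\infty\}$ we have, for $B_0$ large,

$$|\Delta(v)-\Delta(Y^{(b)})|\le CNh\varepsilon\le Ck/\sqrt B\le\beta k.$$

Thus $\beta k\le\Delta(v)\le\chi k$. If both endpoints were at distance less than $\beta k/2$ from nodes, those nodes would coincide, and then $\Delta(v)<\beta k$. So the unfavorable endpoint is at least $\beta k/2$ from $V$.

The chain ends the block at a node. By (3), applied from $v$, the martingale $M$ must then move by at least $e^{-L_gT}\beta k/2$ during the block.

Also by (3), the martingale stopped at $\sigma$ is bounded by $C(\varepsilon+k)$. Condition on the coins, apply Doob's inequality to the stopped martingale in each block, and sum. This gives

$$C(\varepsilon+k)^2\ge\beta^2k^2\sum_b\mathbb P(H_b,\ \sigma=\infty)\ge\beta^2k^2B\big(\beta/2-\mathbb P(\sigma<\infty)\big).$$

For $c'$ small and $B_0$ large, it follows that $\mathbb P(\sigma<\infty)\ge\beta/4$.

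Fix an outcome of the coins for which the same inequality holds conditionally, and extend it to a sequence $(a_j)_{j<\mu}$. Define

$$f_j(y,a_j)=\min\{1,|y-Y_j|\},\qquad f_j(y,a)=1\ \text{ for }a\ne a_j.$$

Then $u(0,x)\le Ch$. The action $a_j$ attains the minimum in (1) at every node, so (5) gives $u_k^h(0,x)\ge\beta\varepsilon/4$. Hence $\mathcal E\ge\beta\varepsilon/4-Ch$, and Lemma 5.1 absorbs the last term. □

### 5.2 Proof of Theorem 1.1(b) and (c)

When $\omega(g)=1$, assertion (b) follows from Lemma 5.1. When $\omega(g)=3/4$, it follows from (c). It remains to treat non-discrete dynamics and to prove (c).

**Non-discrete dynamics.** Choose a field $G=\sum n_ag(\cdot,a)$ and a point $x^*$ with $0<|G(x^*)|\le\chi/(4c_2)$. Let $w$ contain $n_a^+$ copies of each $a$, and let $w'$ contain $n_a^-$ copies. Then

$$\Delta(y)=h|G(y)|+O(h^2).$$

Since $c_1k\le h\le c_2k$, the inequalities (15) hold throughout a fixed ball around $x^*$, with a fixed $\beta\le1$. Euler paths from a node within $k$ of $x^*$ remain in that ball for a fixed positive time. We may therefore take $B$ of order $1/k$, and Lemma 5.2 gives $\mathcal E\ge c\sqrt k$.

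**Non-commuting dynamics.** By Lemma 5.1 we may assume that $h\le k^{3/4}$. Let the flows of the actions $a,a'$ fail to commute. Then their time-$t_0$ maps fail to commute for some $t_0\in(0,T/2]$; otherwise iteration and continuity would give commutation at all times.

Let $\tau$ be a multiple of $h$ in $[c'\sqrt k/2,\ c'\sqrt k]$. Let $P$ and $Q$ be the Euler maps over the time $\tau$ for the constant actions $a$ and $a'$. Take the words $w,w'$ corresponding to $PQ$ and $QP$.

The maps $P-\mathrm{id}$ and $Q-\mathrm{id}$ have supremum and Lipschitz constant $O(\tau)$. Hence $\Delta\le C\tau^2$, and we fix $c'$ so that $\Delta\le\chi k/2$.

Compositions of $P$ and $Q$ of total duration at most $T$ are uniformly bi-Lipschitz homeomorphisms, and they move points by at most $M_gT$. Let $n=\lfloor t_0/\tau\rfloor$. By the convergence of Euler's method,

$$|P^nQ^ny-Q^nP^ny|\ge c$$

on a fixed ball $K_0$. One passes from $P^nQ^n$ to $Q^nP^n$ by $n^2$ adjacent transpositions. So the left side is at most $C\sum_{i=1}^{n^2}\Delta(\Phi_iy)$, where each $\Phi_i$ is such a composition. Integrating over $K_0$ and changing variables, we obtain

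$$\int_{K_1}\Delta\ge c\tau^2$$

for a fixed larger ball $K_1$. Since $\Delta\le C\tau^2$, it follows that $\Delta\ge ck$ on a set $K\subset K_1$ of measure at least $c$.

Take $B=\lfloor T/(4\tau)\rfloor$. Under each of the compositions above, the preimage of $K$ has measure at least $c$ and lies in a fixed ball. Averaging over that ball, we find an initial point for which the expected number of $b$ with $Y^{(b)}\in K$ is at least $cB$.

Replacing this point by a nearest node changes each $\Delta(Y^{(b)})$ by $O(\tau k)=o(k)$. Lemma 5.2 now gives $\mathcal E\ge ck\sqrt B\ge ck^{3/4}$. □

**Remark 5.1** For moving triangulations, Lemma 5.1 is unchanged. Lemma 5.2 holds with the same proof if $w$ and $w'$ have equal length, because both endpoints are then compared with the same set of nodes. The words for $PQ$ and $QP$ have equal length. If $\hat g$ is not discrete, $G$ can be chosen with $\sum n_a=0$, and its two words have equal length too. This completes the proof of Theorem 4.1.

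### 5.3 Stationary costs

The preceding costs prescribe the control through their dependence on time. The exponent 3/4 cannot be improved in general even without that freedom.

Let $r=3$, $T=1$, $A=\{-1,0,1\}$ and

$$g(x,a)=\big(|a|,\ a,\ |a|\,\varsigma(x_2)\big),$$

where $\varsigma$ is smooth, bounded, 1-Lipschitz and equal to the identity on $[-1,1]$. This dynamics is discrete and not commuting.

**Theorem 5.1** *For this dynamics, let $k$ be small and $4k\le h\le c_2k$. On every $\chi$-regular triangulation of size $k$, some time-independent cost in $\mathcal F_h$ produces an error of at least $ck^{3/4}$.*

**Proof:** Fix a node $x^0$ with $|x^0|\le k$. Put $\tau=\sqrt k$, $B=\lfloor1/(2\tau)\rfloor$ and $\varepsilon=c'k\sqrt B$. Let $U_0,\dots,U_{B-1}$ be independent and uniform on $[0,1]$. Define

$$\pi(s)=\tfrac12U_b\min\{s-b\tau,\ (b+1)\tau-s\}\quad\text{on }[b\tau,(b+1)\tau],$$

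and $\pi=0$ elsewhere. The integral of $\pi$ over the $b$-th interval is $U_bk/8$. Set

$$s(x)=x_1-x_1^0,\qquad\phi(x)=\varsigma(x_2)-\pi(s(x)),\qquad\zeta(x)=x_3-x_3^0-\int_0^{s(x)}\pi,$$

and take the cost

$$3f(x,\pm1)=\min\{1,\ |\phi|+(s-\tfrac34)^+\},\qquad 3f(x,0)=(\varepsilon-|\zeta|)^+.$$

*The continuous problem.* Along trajectories, $\zeta'=|\alpha|\phi$. Suppose that a control starting from $x^0$ has cost less than $\varepsilon/6$. Then $|\zeta|\le\varepsilon/2$ throughout, so $\alpha\ne0$ almost everywhere. But then $s$ reaches 1 and the cost is at least $1/12$, a contradiction for small $k$. Thus $u(0,x^0)\ge\varepsilon/6$.

*The chain.* Use the action $-1$ when $\phi(X_j)>0$, and $+1$ otherwise. Since $|\xi_j|\le h/4$, each step increases $s$ by an amount in $[3h/4,5h/4]$. It changes $\phi$ by $ha_j$, up to an error of at most $7h/8$. Hence $|\phi(X_j)|\le2h$ for all $j$, and the second coordinate stays in $[-1,1]$.

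Let $j_b$ be the first time at which $s\ge b\tau$; then $j_B<\mu$. At time $j_b$ we have $0\le s-b\tau\le2h$ and $|x_2|\le3h$. Therefore

$$I_b:=\zeta(X_{j_{b+1}})-\zeta(X_{j_b})=(X_{j_{b+1}}-X_{j_b})_3-U_bk/8+O(h^2).$$

Suppose that $|I_b|\le\beta k$, where $\beta\le1$. Then $X_{j_{b+1}}$ lies in a box of size $Ck$ determined by $X_{j_b}$. This box contains a bounded number of nodes. So $U_b$ belongs to a set of measure at most $C\beta$, also determined by $X_{j_b}$.

The variable $U_b$ is independent of $X_{j_b}$. We can therefore fix $\beta$ so that $\mathbb P(|I_b|\le\beta k)\le1/20$. With probability at least $9/10$, at least half of the $|I_b|$ then exceed $\beta k$.

Conditionally on all the $U_b$, write $\zeta(X_j)=M'_j+R_j$, where $M'$ is the martingale with increments $(\xi_j)_3-\pi(s(X_j))(\xi_j)_1$. The increments of $R$ are $h\phi(X_j)+O(h^2)=O(h^2)$. So $R$ changes by $o(k)$ between $j_b$ and $j_{b+1}$, and by $O(k)$ in all.

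Let $\sigma$ be the first time at which $|\zeta|\ge\varepsilon$, or $j_B$ if this has not happened earlier. Then

$$\mathbb E\sum_b\big|M'_{j_{b+1}\wedge\sigma}-M'_{j_b\wedge\sigma}\big|^2=\mathbb E|M'_\sigma|^2\le(\varepsilon+Ck)^2.$$

If $|\zeta(X_\sigma)|<\varepsilon$ and at least half of the $|I_b|$ exceed $\beta k$, the sum is at least $B\beta^2k^2/8$. For small $c'$ this event has probability at most $1/10$. Hence $\mathbb P(|\zeta(X_\sigma)|<\varepsilon)\le1/5$, and we fix values of the $U_b$ for which this remains true.

From time $\sigma$ on, use the action 0, which leaves the chain at its node. By (4), $3u_k^h(0,x^0)\le2h+\varepsilon/5$. Consequently

$$u(0,x^0)-u_k^h(0,x^0)\ge\varepsilon/10-h\ge ck^{3/4}.\qquad\square$$

## 6 Examples

The orders below follow from Definition 1.1 and Theorems 1.1 and 4.1.

| Dynamics | Fixed mesh | Moving mesh |
|---|---|---|
| One field with speed bounded below | 1 | 1 |
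| The rotation of [9, §5], cut off at infinity | 1/2 | 1 |
| Dubins car $(\cos x_3,\sin x_3,a)$, $a\in\{-1,0,1\}$ | 3/4 | 3/4 |
| The four axis directions in the plane, with a common nonconstant $C^1$ speed bounded below | 3/4 | 3/4 |
| Double integrator $(\varsigma(x_2),a)$, $a=\pm1$ | 1/2 | 3/4 |
| Speeds $0,1,\sqrt2$ on the line | 1/2 | 1/2 |

The rotation is not discrete because its speed takes arbitrarily small nonzero values. For the double integrator, the same is true of the sum of its two fields.

## 7 Conclusions

For finite control sets, quasi-uniform triangulations and $h$ proportional to $k$, the best worst-case order over $\mathcal F_h$ is decided by two properties of the dynamics. If the velocities are not discrete, an error of size $k$ can be forced every few steps, which gives $\sqrt k$. If they are discrete, the remaining obstruction is the commutator of their flows. It reaches the size $k$ after a time $\sqrt k$, and the resulting $k^{-1/2}$ centered errors add up to $k^{3/4}$.

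The upper bounds apply in particular to stationary costs. For that smaller class we have proved the sharpness of 3/4 in one example, and we do not claim a classification. Anisotropic and graded meshes are outside the scope of the lower bounds. The constants in the construction are large, and we have not tested it numerically.

## 8 Appendix

**Proof of Lemma 3.2:** For a vector field $F$, let $\|F\|_*=\sup|F|+\operatorname{Lip}F$, and let $\varphi_t^F$ be its flow. Suppose that $\|F\|_*,\|G\|_*\le1$. For $0\le t\le1$, the map $\varphi_t^F-\mathrm{id}$ has supremum and Lipschitz constant at most $C\|F\|_*$.

Put $y(t)=\varphi_t^Gx$ and $z(t)=\varphi_t^Fy(t)$. The curve $z$ is Lipschitz, and difference quotients give, almost everywhere,

$$z'=F(z)+G(y)+O(\|F\|_*\|G\|_*)=F(z)+G(z)+O(\|F\|_*\|G\|_*).$$

By Gronwall's inequality,

$$|\varphi_1^F\varphi_1^Gx-\varphi_1^{F+G}x|\le C\|F\|_*\|G\|_*.\tag{16}$$

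Applied to $F/n$ and $G/n$, this yields $(\varphi_{1/n}^F\varphi_{1/n}^G)^n\to\varphi_1^{F+G}$. Hence, if two flows commute, the flow of the sum is their composition. In the commuting case it follows that $\Theta_m\Theta_p=\Theta_{m+p}$.

The inequality $h\ell\le\eta$ is immediate from (8). For indices of norm at most $12\ell$ and small $\eta$, the map $\Theta_m-\mathrm{id}$ is $C\eta$-Lipschitz, and

$$|\Theta_mz-z-hE(z)m|\le Ch^2\|m\|^2.\tag{17}$$

In the general case, (16) gives

$$|\Theta_p\Theta_mz-\Theta_{m+p}z|\le Ch^2\|m\|\,\|p\|\le C\eta k,$$

while in the commuting case the left side is zero. This proves (9) for small $\eta$.

For $m\ne m'$, (7) and (17) give

$$|\Theta_{m-m'}z-z|\ge h\|m-m'\|(\lambda'-C\eta)\ge\lambda'k/(2\eta).$$

Together with (9), taking $p=-m'$, this proves (10).

Finally, by (16) and (17), the left side of (11) is at most $Ch^2\ell$ in general and $Ch^2$ in the commuting case. By (8), each bound equals $C\eta k/\ell$. □

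**Proof of Lemma 3.3:** We adapt the weighting method of [6]. Rescale so that $k=4$, and let $d\le1$ be a lower bound for the separation of $V$.

Given weights $w_v\in[0,d^2/2]$, let $V(y)$ be the set of minimizers of $|y-v|^2+w_v$ over $v\in V$. The polytopes $\operatorname{conv}V(y)$ form the weighted Delaunay subdivision of $\mathbb R^r$, that is, the projection of the lower convex hull of the points $(v,|v|^2+w_v)$. Every $v$ is a vertex, because $V(v)=\{v\}$. Each $V(y)$ lies within distance 2 of $y$, so the cells have diameter at most 4.

Enumerate $V$ and choose the weights in that order. When choosing $w_v$, consider each nonempty set $\Sigma$ of earlier points, within distance 4 of $v$, whose affine hull passes within $\varepsilon$ of $v$. Fix coefficients $t_z$ with $\sum_{z\in\Sigma}t_z=1$ and $|\sum t_zz-v|\le\varepsilon$.

If $\Sigma\cup\{v\}\subset V(y)$ for some $y$, then

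$$|z-v|^2+w_z=w_v+2(y-v)\cdot(z-v)\qquad\text{for }z\in\Sigma,$$

and consequently

$$\Big|w_v-\sum_{z\in\Sigma}t_z\big(|z-v|^2+w_z\big)\Big|\le4\varepsilon.$$

This confines $w_v$ to an interval of length $8\varepsilon$ determined by the earlier weights. The number of sets $\Sigma$ is bounded in terms of $d$ and $r$. For a suitable $\varepsilon=\varepsilon(d,r)>0$, we can therefore choose $w_v$ outside all these intervals.

With these weights, each point of a set $V(y)$ is more than $\varepsilon$ away from the affine hull of the earlier points of that set. Thus every full-dimensional cell is a simplex of volume at least $\varepsilon^r/r!$. Its diameter is at most 4, so its inradius is bounded below in terms of $d$ and $r$. □
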